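\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{proof}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defi}{Definition}

\newcommand{\ISCI}{\ensuremath{\mathsf{ISCI}}}
\newcommand{\SC}{\ensuremath{\mathsf{SC_{ISCI}}}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\cl}{\mathit{cl}}

\title{Completeness and Decidability of Intuitionistic Logic with Implication, Falsum and Identity: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Tomczyk and Leszczyńska-Jasion that the cut-free sequent calculus \SC{} is Kripke complete and that the intuitionistic non-Fregean logic \ISCI{}, in their language $\bot,\supset,\equiv$, is decidable. The countermodel is defined directly, and the completeness argument does not transform any derivations. It shows that a valid formula has a proof in which every formula is built from its subformulas by at most two layers of connectives. The finite model property and a polynomial-space decision procedure follow. This subformula property replaces the one proposed in the original paper, to which we give a counterexample.
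\end{abstract}

\section{Introduction}

In a non-Fregean logic two sentences can agree in truth value and still describe different situations. Suszko expressed sameness of situations by a connective $\equiv$, whose addition to classical logic gives the Sentential Calculus with Identity, \textsf{SCI} \cite{BS,Suszko}. The intuitionistic counterpart, \ISCI{}, was studied by Łukowski \cite{Lukowski}. Chlebowski and Leszczyńska-Jasion \cite{CL} gave it a Kripke semantics and a sequent calculus, whose completeness they obtained through an axiomatic system and cut elimination. This did not settle decidability, because the rules for identity introduce formulas which are not subformulas of the conclusion.

We know of two approaches to that difficulty. Galmiche, Gawek and Méry \cite{GGM} prove decidability by means of a Beth semantics, two labelled calculi, cut elimination, and a regularity property of models which allows the eigenvariable condition to be dropped; this line of work continues in \cite{GHM1,GHM2}. Tomczyk and Leszczyńska-Jasion \cite{TL}, whose setting we adopt, use a label-free calculus \SC{}. They assemble a countermodel from open branches of a family of derivations, and rearrange those derivations to show that the model behaves as intended.

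Our proof of completeness of \SC{} consists of four short lemmas. Worlds are maximal subsets of a fixed finite set from which some formula cannot be derived, as in Hermant's completeness proof for cut-free intuitionistic logic \cite{Hermant}. The simplification specific to \ISCI{} lies in the forcing clause for equations. At each world we compute for every formula a set of subformulas of the goal, called its \emph{trace}. An equation is forced when its sides agree, at all later worlds, both in trace and in truth value. The semantic conditions on identity then hold for all formulas by the form of this clause, and only subformulas of the goal have to be compared with the calculus. We need no cut elimination, no admissible or invertible rules, no search strategy and no earlier completeness theorem.

We recover the completeness theorem \cite[Theorem~2]{TL} and the decidability result for the same calculus, language and semantics. The auxiliary claim of \cite{TL}, that the search can be confined to `extended subformulas', is not recovered, since it is false (Fact~\ref{counter}). We use a different finite set of formulas, of polynomial size.

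\section{Intuitionistic Sentential Calculus with Identity}

Axiomatically, \ISCI{} extends intuitionistic logic by postulates saying that $\equiv$ is reflexive, entails implication and is preserved by the connectives. Its theorems are exactly the formulas valid in the semantics recalled below (see \cite{CL}, and \cite{TL} for a correction to the definition of forcing). We work with validity throughout.

\subsection{Language}

Formulas are built from propositional variables and $\bot$, together called \emph{atoms}, by the binary connectives $\supset$ and $\equiv$. The symbol $\otimes$ stands for either connective. A formula $\psi\equiv\chi$ is an \emph{equation}. The \emph{complexity} $c(\phi)$ is the number of occurrences of binary connectives in $\phi$, and $\sub(\phi)$ is the set of subformulas of $\phi$, including $\phi$.

\begin{defi}[closure]
For a set $X$ of formulas let
\[
X^+=X\cup\{\psi\supset\chi,\ \psi\equiv\chi \;:\; \psi,\chi\in X\}.
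\]
The {\em closure} of $\phi$ is $\cl(\phi)=\sub(\phi)^{++}$.
\end{defi}

\begin{fact}\label{closure}
If $\psi\otimes\chi\in\cl(\phi)$, then $\psi$, $\chi$, $\psi\supset\chi$ and $\chi\supset\psi$ belong to $\cl(\phi)$. Moreover, $|\cl(\phi)|\leqslant 27\,|\sub(\phi)|^4$.
\end{fact}
\begin{proof}
If $X$ is closed under subformulas, then all proper subformulas of members of $X^+$ lie in $X$, so $X^+$ is closed under subformulas too. Applying this twice gives $\psi,\chi\in\sub(\phi)^+$, and the first claim follows. For the second, apply $|X^+|\leqslant 3|X|^2$ twice.
\end{proof}

\subsection{Kripke semantics}

\begin{defi}[model]\label{model}
An \ISCI{} {\em model} is a triple $\langle W,\leq,\Vdash\rangle$, where $\leq$ is a preorder on a non-empty set $W$ and $\Vdash$ is a relation between worlds and formulas such that, for all worlds and formulas:
\begin{itemize}
\item[$(\bot)$] $w\nVdash\bot$;
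\item[$(\supset)$] $w\Vdash\psi\supset\chi$ iff every $w'\geq w$ which forces $\psi$ forces $\chi$;
\item[$(mon)$] if $w\Vdash\psi$ and $w\leq w'$, then $w'\Vdash\psi$;
\item[$(ref)$] $w\Vdash\psi\equiv\psi$;
\item[$(imp)$] if $w\Vdash\psi\equiv\chi$, then $w\Vdash\psi\supset\chi$ and $w\Vdash\chi\supset\psi$;
\item[$(con)$] if $w\Vdash\psi\equiv\psi'$ and $w\Vdash\chi\equiv\chi'$, then $w\Vdash(\psi\otimes\chi)\equiv(\psi'\otimes\chi')$.
\end{itemize}
A formula is {\em valid} if every world of every model forces it.
\end{defi}

In \cite{TL}, conditions $(ref)$ and $(con)$ are imposed on an assignment of truth values to variables and equations. That assignment is the characteristic function of $\Vdash$ on those formulas, so the models are the same.

\section{Sequent Calculus}

A \emph{sequent} has the form $\Gamma\Rightarrow\gamma$, with $\Gamma$ a set of formulas and $\gamma$ a formula. Table~\ref{rules} lists the axioms and rules of the calculus \SC{} of \cite{TL}. Commas denote union, so the displayed formulas may coincide with each other or belong to $\Gamma$. In every rule, the antecedent of each premise includes that of the conclusion.

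\begin{table}[ht]
\caption{Axioms and rules of \SC{}}\label{rules}
\centering
\begin{tabular}{cc}
\hline\noalign{\medskip}
$\psi,\Gamma\Rightarrow\psi$ & $\bot,\Gamma\Rightarrow\gamma$\\[3mm]
$\infer[L_\supset]{\psi\supset\chi,\Gamma\Rightarrow\gamma}{\psi\supset\chi,\Gamma\Rightarrow\psi & \chi,\psi\supset\chi,\Gamma\Rightarrow\gamma}$
&
$\infer[R_\supset]{\Gamma\Rightarrow\psi\supset\chi}{\psi,\Gamma\Rightarrow\chi}$\\[3mm]
$\infer[L^1_\equiv]{\Gamma\Rightarrow\gamma}{\psi\equiv\psi,\Gamma\Rightarrow\gamma}$
&
$\infer[L^2_\equiv]{\psi\equiv\chi,\Gamma\Rightarrow\gamma}{\psi\equiv\chi,\psi\supset\chi,\chi\supset\psi,\Gamma\Rightarrow\gamma}$\\[3mm]
\multicolumn{2}{c}{$\infer[L^3_\equiv]{\psi\equiv\psi',\chi\equiv\chi',\Gamma\Rightarrow\gamma}{(\psi\otimes\chi)\equiv(\psi'\otimes\chi'),\psi\equiv\psi',\chi\equiv\chi',\Gamma\Rightarrow\gamma}$}\\
\noalign{\medskip}\hline
\end{tabular}
\end{table}

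\begin{defi}[proof, bounded proof]
A {\em proof} is a finite tree of sequents built by these rules, with axioms at all leaves. It is {\em $\phi$-bounded} if every formula in each of its sequents belongs to $\cl(\phi)$.
\end{defi}

The procedure of \cite{TL} uses a different restriction. Its condition (C4) requires the active equation of an identity rule to lie in a set $\mathit{ex.sub}(\phi)$, and all equations in that set have complexity at most $c(\phi)$. The next fact shows that the procedure therefore rejects a valid formula. It explains our choice of $\cl(\phi)$ and is not used later.

\begin{fact}\label{counter}
There is a valid formula $\phi_0$ such that every proof of $\Rightarrow\phi_0$ applies $L^3_\equiv$ with an active equation $(\psi\otimes\chi)\equiv(\psi'\otimes\chi')$ of complexity greater than $c(\phi_0)$.
\end{fact}
\begin{proof}
For a variable $q$ put
\[
\tau=(q\supset q),\quad \kappa=(q\equiv q),\quad \delta=(\tau\equiv\kappa),\quad \eta=(\delta\equiv q),\quad \varepsilon=(\tau\equiv\eta),\quad \phi_0=(\varepsilon\supset q).
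\]
Thus $c(\varepsilon)=6$ and $c(\phi_0)=7$. Suppose that $w\Vdash\varepsilon$. As $w$ forces $\tau$, by $(imp)$ it forces $\eta$, that is, $\delta\equiv q$. By $(ref)$ and $(con)$ it forces $(\delta\equiv q)\equiv(q\equiv q)$, which is $\eta\equiv\kappa$, and then $(\tau\equiv\eta)\equiv(\tau\equiv\kappa)$, which is $\varepsilon\equiv\delta$. Two uses of $(imp)$ give $w\Vdash\delta$ and $w\Vdash q$. So $\phi_0$ is valid.

Define $g$ on formulas by giving atoms the value $0$ and setting
\[
g(\psi\supset\chi)=\begin{cases}0&\text{if } g(\psi)\neq0 \text{ and } g(\chi)=0,\\ 2&\text{otherwise,}\end{cases}
\]
\[
g(\psi\equiv\chi)=\begin{cases}1&\text{if } g(\psi)=g(\chi)\text{ or the equation is }\varepsilon,\\ 0&\text{otherwise.}\end{cases}
\]
The values of $\tau,\kappa,\delta,\eta,\varepsilon,\phi_0$ are $2,1,0,1,1,0$. Call a formula true if its value is non-zero, and read sequents classically. The axioms are true, and $L_\supset$, $R_\supset$, $L^1_\equiv$ preserve truth. So does $L^2_\equiv$, since the sides of a true equation, $\varepsilon$ included, are both true or both false.

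Consider $L^3_\equiv$ with an active equation of complexity at most $7$. Each of $\psi\equiv\psi'$, $\chi\equiv\chi'$, $\psi\otimes\chi$, $\psi'\otimes\chi'$ has complexity at most $5$, and so differs from $\varepsilon$. If the first two are true, then $g(\psi)=g(\psi')$ and $g(\chi)=g(\chi')$. Hence $g(\psi\otimes\chi)=g(\psi'\otimes\chi')$ and the active equation is true. Such applications thus preserve truth as well, whereas $\Rightarrow\phi_0$ is false.
\end{proof}

\subsection*{Correctness of \SC{}}

\begin{theo}\label{sound}
Every formula $\phi$ for which $\Rightarrow\phi$ has a proof in \SC{} is valid.
\end{theo}
\begin{proof}
Fix a model, and say that a sequent holds if each world forcing all of its antecedent forces its succedent. The axioms hold. Rule $L_\supset$ preserves this property by $(\supset)$ and reflexivity of $\leq$, and $R_\supset$ does so by $(\supset)$ and $(mon)$. For the three identity rules, a world forcing the antecedent of the conclusion forces that of the premise, by $(ref)$, $(imp)$ and $(con)$ respectively.
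\end{proof}

\section{Completeness, procedure, decidability}

Fix a formula $\phi$, and write $\Phi=\sub(\phi)$ and $\Sigma=\cl(\phi)$. For $\Gamma\subseteq\Sigma$ and $\gamma\in\Sigma$, the notation $\Gamma\vdash\gamma$ means that $\Gamma\Rightarrow\gamma$ has a $\phi$-bounded proof. We first show how to decide whether $\emptyset\vdash\phi$, and then build a countermodel when the answer is negative.

\subsection{Proof search}

The following argument is familiar from intuitionistic logic; compare \cite{BI}.

\begin{fact}\label{search}
Whether $\emptyset\vdash\phi$ can be decided in space polynomial in the length of $\phi$.
\end{fact}
\begin{proof}
Let $N=|\Sigma|$. In a $\phi$-bounded proof of $\Rightarrow\phi$ with the fewest nodes, no sequent is repeated on a branch. The antecedents on a branch form a chain of subsets of $\Sigma$, so the branch has at most $N(N+1)$ sequents. It therefore suffices to search depth-first to that depth, trying all rule instances within $\Sigma$ in any order. Only the current branch and the current choice at each of its nodes are stored. By Fact~\ref{closure} this takes polynomial space.
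\end{proof}

\subsection{Countermodel}

Assume that $\emptyset\nvdash\phi$. Call $\Gamma\subseteq\Sigma$ \emph{$\gamma$-maximal} if it is maximal under inclusion among the subsets of $\Sigma$ with $\Gamma\nvdash\gamma$. Since $\Sigma$ is finite, every $\Gamma$ with $\Gamma\nvdash\gamma$ is contained in a $\gamma$-maximal set. Let $W$ consist of the sets which are $\gamma$-maximal for some $\gamma\in\Sigma$. By our assumption, $W$ is non-empty.

\begin{lemma}\label{sat}
Every $\Gamma\in W$ has the following properties:
\begin{enumerate}
\item[$(1)$] $\bot\notin\Gamma$;
\item[$(2)$] if $\psi\supset\chi\in\Gamma$ and $\Gamma\vdash\psi$ (in particular, if $\psi\supset\chi$ and $\psi$ are in $\Gamma$), then $\chi\in\Gamma$;
\item[$(3)$] if $\psi\in\Phi$, then $\psi\equiv\psi\in\Gamma$;
\item[$(4)$] if $\psi\equiv\chi\in\Gamma$, then $\psi\supset\chi$ and $\chi\supset\psi$ are in $\Gamma$;
\item[$(5)$] if $\psi,\psi',\chi,\chi'\in\Phi$ and both $\psi\equiv\psi'$ and $\chi\equiv\chi'$ are in $\Gamma$, then $(\psi\otimes\chi)\equiv(\psi'\otimes\chi')\in\Gamma$.
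\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be $\gamma$-maximal. Then $\Gamma\Rightarrow\gamma$ is not an axiom, which gives (1). In each of (2)--(5), let $\Delta$ be $\Gamma$ together with the formulas claimed to belong to it. We have $\Delta\subseteq\Sigma$, by Fact~\ref{closure} in (2) and (4), and because $\Sigma=\Phi^{++}$ in (3) and (5). The sequent $\Gamma\Rightarrow\gamma$ follows from $\Delta\Rightarrow\gamma$ by one application of, respectively, $L_\supset$ (with left premise $\Gamma\Rightarrow\psi$), $L^1_\equiv$, $L^2_\equiv$ or $L^3_\equiv$. Hence $\Delta\nvdash\gamma$, and $\Delta=\Gamma$ by maximality.
\end{proof}

A world contains only finitely many equations, but a model has to evaluate all of them. For $\Gamma\in W$ and any formula $\psi$ put
\[
[\psi]_\Gamma=\{\delta\in\Phi:\psi\equiv\delta\in\Gamma\}.
\]
The \emph{trace} $t_\Gamma(\psi)\subseteq\Phi$ is defined for all formulas by recursion. If $\psi$ is an atom, then $t_\Gamma(\psi)=[\psi]_\Gamma$, and
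\[
t_\Gamma(\psi\otimes\chi)=\bigcup\big\{\,[\psi'\otimes\chi']_\Gamma\;:\;\psi'\in t_\Gamma(\psi),\ \chi'\in t_\Gamma(\chi),\ \psi'\otimes\chi'\in\Phi\,\big\}.
\]
This adapts the idea of working with classes of subterms used in congruence closure \cite{Shostak,NO} and in the finite models of \textsf{SCI} \cite{BS}. The empty set serves as the value of formulas which match nothing in $\Phi$.

\begin{lemma}\label{trace}
For $\Gamma\in W$ and $\psi,\chi\in\Phi$, we have $\psi\equiv\chi\in\Gamma$ iff $t_\Gamma(\psi)=t_\Gamma(\chi)$.
\end{lemma}
\begin{proof}
We drop the subscript $\Gamma$; numbers refer to Lemma~\ref{sat}. First we show that, for $\psi,\chi\in\Phi$,
\begin{equation}\tag{$*$}
\psi\equiv\chi\in\Gamma\quad\text{iff}\quad[\psi]=[\chi].
\end{equation}
If $[\psi]=[\chi]$, then $\chi\in[\chi]=[\psi]$ by (3), so $\psi\equiv\chi\in\Gamma$. Conversely, let $\psi\equiv\chi\in\Gamma$ and $\delta\in\Phi$. By (3) and (5), $(\psi\equiv\delta)\equiv(\chi\equiv\delta)\in\Gamma$. By (4) and (2), $\psi\equiv\delta\in\Gamma$ iff $\chi\equiv\delta\in\Gamma$.

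It remains to show that $t(\delta)=[\delta]$ for $\delta\in\Phi$, which we do by induction. For atoms this is the definition. Let $\delta=\psi\otimes\chi$. By the induction hypothesis, $t(\delta)$ is the union of the sets $[\psi'\otimes\chi']$ such that $\psi'\otimes\chi'\in\Phi$ and both $\psi\equiv\psi'$ and $\chi\equiv\chi'$ are in $\Gamma$. By (3), $[\delta]$ is one of these sets. By (5) and $(*)$, each of them equals $[\delta]$.
\end{proof}

We now define forcing on $W$, for all formulas, by recursion. From here on $\Delta$ ranges over $W$.
\[
\begin{array}{lcl}
\Gamma\Vdash p&\text{iff}&p\in\Gamma,\text{ for a variable }p;\\[1mm]
\Gamma\nVdash\bot;&&\\[1mm]
\Gamma\Vdash\psi\supset\chi&\text{iff}&\text{for all }\Delta\supseteq\Gamma:\ \text{if }\Delta\Vdash\psi,\text{ then }\Delta\Vdash\chi;\\[1mm]
\Gamma\Vdash\psi\equiv\chi&\text{iff}&\text{for all }\Delta\supseteq\Gamma:\ t_\Delta(\psi)=t_\Delta(\chi)\text{ and }(\Delta\Vdash\psi\text{ iff }\Delta\Vdash\chi).
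\end{array}
\]

\begin{lemma}\label{ismodel}
$\langle W,\subseteq,\Vdash\rangle$ is an \ISCI{} model.
\end{lemma}
\begin{proof}
All conditions of Definition~\ref{model} except $(con)$ can be read off the clauses. For $(con)$, observe that the trace and the truth value of $\psi\otimes\chi$ at a world $\Delta$ depend on $\psi$ and $\chi$ only through their traces and truth values at worlds including $\Delta$. Suppose that $\Gamma$ forces $\psi\equiv\psi'$ and $\chi\equiv\chi'$. At all worlds including $\Gamma$, these data are then the same for $\psi$ as for $\psi'$, and the same for $\chi$ as for $\chi'$. Hence $\psi\otimes\chi$ and $\psi'\otimes\chi'$ agree in trace and in truth value at every $\Delta\supseteq\Gamma$.
\end{proof}

The last lemma has the two-sided form usual in semantic proofs of cut admissibility \cite{Hermant,HL}.

\begin{lemma}\label{truth}
For all $\psi\in\Phi$ and $\Gamma\in W$:
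\begin{enumerate}
\item[$(a)$] if $\psi\in\Gamma$, then $\Gamma\Vdash\psi$;
\item[$(b)$] if $\Gamma\Vdash\psi$, then $\Gamma\vdash\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\psi$, for all worlds at once. For a variable, both claims follow from the forcing clause and the first axiom. The constant $\bot$ belongs to no world and is forced by none.

Let $\psi=\chi\otimes\delta$. For every world $\Delta$,
\begin{equation}\tag{$\dagger$}
\text{if }\chi\supset\delta\in\Delta\text{ and }\Delta\Vdash\chi,\text{ then }\Delta\Vdash\delta.
\end{equation}
Indeed, $\Delta\vdash\chi$ by (b) for $\chi$, so $\delta\in\Delta$ by Lemma~\ref{sat}(2), and $\Delta\Vdash\delta$ by (a) for $\delta$. The same holds with $\chi$ and $\delta$ interchanged.

\smallskip
\textbf{Implication}: $\psi=\chi\supset\delta$. Claim (a) follows by applying $(\dagger)$ to each $\Delta\supseteq\Gamma$. For (b), suppose that $\Gamma\nvdash\chi\supset\delta$. By $R_\supset$ we have $\Gamma\cup\{\chi\}\nvdash\delta$, so there is a $\delta$-maximal $\Delta\supseteq\Gamma\cup\{\chi\}$. Then $\Delta\Vdash\chi$ by (a) for $\chi$, and $\Delta\nVdash\delta$ by (b) for $\delta$. Hence $\Gamma\nVdash\chi\supset\delta$.

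\smallskip
\textbf{Equation}: $\psi=(\chi\equiv\delta)$. For (a), let $\psi\in\Gamma\subseteq\Delta$. Lemma~\ref{trace} gives $t_\Delta(\chi)=t_\Delta(\delta)$. By Lemma~\ref{sat}(4) and $(\dagger)$ in both directions, $\Delta\Vdash\chi$ iff $\Delta\Vdash\delta$. So $\Gamma\Vdash\psi$. For (b), if $\Gamma\Vdash\psi$, then $t_\Gamma(\chi)=t_\Gamma(\delta)$. By Lemma~\ref{trace}, $\psi\in\Gamma$, so $\Gamma\Rightarrow\psi$ is an axiom.
\end{proof}

\begin{theo}\label{main}
For every formula $\phi$ in the language $\bot,\supset,\equiv$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\phi$ is valid;
\item[$(ii)$] $\phi$ is forced at every world of every model with at most $2^{|\cl(\phi)|}$ worlds;
\item[$(iii)$] $\Rightarrow\phi$ has a $\phi$-bounded proof in \SC{};
\item[$(iv)$] $\Rightarrow\phi$ has a proof in \SC{}.
\end{enumerate}
\end{theo}
\begin{proof}
Trivially (i) implies (ii) and (iii) implies (iv), and (iv) implies (i) by Theorem~\ref{sound}. If (iii) fails, then the model of Lemma~\ref{ismodel} has at most $2^{|\cl(\phi)|}$ worlds, and one of them, $\Gamma$, is $\phi$-maximal. Since $\Gamma\nvdash\phi$, Lemma~\ref{truth}(b) gives $\Gamma\nVdash\phi$. So (ii) fails.
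\end{proof}

\begin{coro}
\ISCI{}-validity in the language $\bot,\supset,\equiv$ is decidable, and is in fact $\mathsf{PSPACE}$-complete.
\end{coro}
\begin{proof}
Theorem~\ref{main} and Fact~\ref{search} give decidability in polynomial space. For the lower bound we use Statman's theorem that intuitionistic validity of purely implicational formulas is $\mathsf{PSPACE}$-hard \cite{Statman}. Such a formula is intuitionistically valid iff it is \ISCI{}-valid. Indeed, every \ISCI{} model restricts to an intuitionistic Kripke model, and every intuitionistic Kripke model becomes an \ISCI{} model when $\equiv$ is read as implication in both directions.
\end{proof}

\section{Final remarks}

Completeness of \SC{}, the finite model property and decidability all come from one model. Because $\cl(\phi)$ has polynomial size, the argument also determines the complexity of the decision problem, which was left for future work in \cite{TL}.

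Every formula of $\cl(\phi)$ has complexity at most $4c(\phi)+3$. Equations of that complexity therefore always suffice to prove a valid $\phi$ in \SC{}, while by Fact~\ref{counter} equations of complexity at most $c(\phi)$ do not always suffice. We have not determined the optimal bound.

\paragraph{Note on sources.} Reading a connective as equivalence together with sameness of a compositionally assigned content, as our forcing clause for $\equiv$ does, has a precedent in the content-based semantics of R.~L. Epstein, \emph{The Semantic Foundations of Logic, Volume~1: Propositional Logics}, Kluwer, 1990.

\end{document}
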